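\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{note}{Note}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\ck}{\omega_1^{\mathrm{CK}}}
\newcommand{\sd}{\mathit{sd}}
\newcommand{\msd}{\mathit{msd}}
\newcommand{\br}{\mathit{br}}
\newcommand{\mbr}{\mathit{mbr}}
\newcommand{\I}[1]{\mathbf{1}[#1]}
\newcommand{\term}[1]{\textbf{\emph{#1}}}

\title{Length and Logical Strength of Iterated Elimination\\
in Strategic Games with Countable Strategy Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many transfinite rounds the standard elimination procedures can take in computable strategic games with countable strategy sets and bounded payoffs. The maximum is $\ck$ for Bernheim's rationalizability and for strict dominance by pure strategies. For Pearce's rationalizability it is the first recursively Mahlo ordinal under point beliefs, and the first $\Pi^1_1$-reflecting ordinal under probabilistic beliefs. For strict dominance by mixed strategies, possibly of infinite support, it is the first $\Sigma^1_1$-reflecting ordinal. The assertion that this last procedure reaches an outcome in all countable games with bounded payoffs is equivalent, over $\mathsf{ATR}_0$, to $\Sigma^0_2$ determinacy. We also show that for countable games order independence of the customary elimination of strategies strictly dominated by pure strategies is $\boldsymbol{\Pi}^1_2$-complete.
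\end{abstract}

\section{Introduction}

Iterated elimination of strategies is the usual way of working out what rational players may do when their rationality is common knowledge. One removes strictly dominated strategies, or never best responses, until nothing more can be removed. Each procedure has a \emph{global} version, in which a strategy is compared with all alternatives of the initial game, and a \emph{local} version, in which it is compared only with the surviving ones. For best responses these versions go back to Bernheim \cite{Ber84} and Pearce \cite{Pea84}, respectively. In finite games the two versions agree. Moreover, by Pearce's lemma, a strategy in a finite game is strictly dominated by a mixed strategy iff it is not a best response to any correlated belief.

In infinite games these equivalences fail and $\omega$ rounds need not suffice, see \cite{Lip94,DS02,CLL07,Apt07b}. Apt \cite{Apt07a} used Tarski's Fixpoint Theorem to show that for every monotonic notion of rationality, in particular for the global ones, transfinite elimination yields exactly the strategies consistent with common knowledge of rationality. He also showed that this fails for the local notions, which are not monotonic. This leaves open how much transfinite reasoning each notion demands, and whether the lack of monotonicity makes a procedure inherently more demanding.

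In this paper we answer both questions for games with countable strategy sets and bounded payoffs. Mixed strategies and probabilistic beliefs are countably additive and may have infinite support. Any countable ordinal can be written into the payoffs of such a game, so to measure the procedure itself we consider computable games. We prove that the largest number of rounds is then as follows.

\begin{center}
\begin{tabular}{lcc}
\hline
strategies removed & global & local\\
\hline
strictly dominated by a pure strategy & $\ck$ & $\ck$\\
never best responses to a point belief & $\ck$ & $\rho$\\
never best responses to a probabilistic belief & $\ck$ & $\pi^1_1$\\
strictly dominated by a mixed strategy & $\sigma^1_1$ & $\sigma^1_1$\\
\hline
\end{tabular}
\end{center}

Here $\ck<\rho<\pi^1_1<\sigma^1_1$ are the first non-computable, the first recursively Mahlo, the first $\Pi^1_1$-reflecting and the first $\Sigma^1_1$-reflecting ordinal. So passing to the local version does not change the bound for dominance, while it raises the bound for best responses. The lower bounds come from a representation theorem. Pearce's procedure with probabilistic beliefs can reproduce, round by round, every $\Pi^1_1$ inductive definition, monotonic or not. Dominance by mixed strategies does the same for every monotonic $\Sigma^1_1$ inductive definition.

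For countable games with bounded payoffs we also establish the following.

\begin{itemize}
\item The statement that iterated strict dominance by mixed strategies always reaches an outcome is equivalent, over the weak base theory $\mathsf{ATR}_0$, to the determinacy of $\Sigma^0_2$ games of perfect information. This holds already for symmetric two-player games with payoffs $-1,0,1$.

\item For local dominance by pure strategies, with transfinite elimination sequences allowed, order independence is $\boldsymbol{\Pi}^1_2$-complete and solvability by some order of elimination is $\boldsymbol{\Sigma}^1_2$-complete. So no necessary and sufficient condition for order independence lies lower in the projective hierarchy than its definition.

\item None of the four procedures whose bound exceeds $\ck$ is characterized by common knowledge of an analytic notion of rationality, monotonic or not.
\end{itemize}

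The closest earlier results concern the descriptive complexity of the outcomes. Arieli \cite{Ari10} showed that $\omega_1$ is the sharp bound for global rationalizability in games with Polish strategy sets and bounded continuous payoffs. Zoble \cite[Section~1]{Zob25} reports that in games on the integers global rationalizability is analytic, whereas the local procedures and those based on dominance are in general neither analytic nor co-analytic. That report concerns mixed strategies and probabilistic beliefs, and refers to an earlier analysis that we know only through it. Further results of this kind are in \cite{Zob26}. Accordingly, in the last item above we claim novelty only for point beliefs. Sufficient conditions for order independence appear in \cite{DS02,Apt07b}. Crescenzi \cite{Cre26} characterizes the stronger property that all local orders yield the global outcome. For the complexity of elimination in finite games see \cite{Pau09}.

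The link between elimination procedures and monotonic and inflationary fixpoints was pointed out by van Benthem \cite{vB07}. The closure ordinals of the logical classes of operators that we use, and their relation to determinacy, are classical results, quoted below. Our contribution is to match the elimination procedures with these classes.

\section{Preliminaries}

We collect here the facts about inductive definitions on which we rely and fix the notation for games.

\subsection{Operators}

By an \term{operator on} $\N$ we mean a map $\Gamma:\mathcal P(\N)\to\mathcal P(\N)$. We freely replace $\N$ by other decidable sets of finite objects.

\begin{definition}
Let $\Gamma$ be an operator on $\N$.
\begin{itemize}
\item $\Gamma$ is \term{monotonic} if $X\subseteq Y$ implies $\Gamma(X)\subseteq\Gamma(Y)$.
\item $\Gamma$ is arithmetical, $\Pi^0_1$, $\Pi^1_1$ or $\Sigma^1_1$ if the relation $n\in\Gamma(X)$ is.
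\item The \term{stages} of $\Gamma$ are $\Gamma^0:=\emptyset$, $\Gamma^{\alpha+1}:=\Gamma^\alpha\cup\Gamma(\Gamma^\alpha)$, and $\Gamma^\beta:=\bigcup_{\alpha<\beta}\Gamma^\alpha$ for limit $\beta$.
\item The \term{closure ordinal} $|\Gamma|$ is the least $\alpha$ with $\Gamma^{\alpha+1}=\Gamma^\alpha$.
\end{itemize}
\end{definition}

Following Richter \cite{Ric71}, two operators are combined by
\[
[\Phi,\Psi](X):=\begin{cases}\Phi(X)&\text{if }\Phi(X)\not\subseteq X,\\ \Phi(X)\cup\Psi(X)&\text{otherwise.}\end{cases}
\]

An ordinal $\kappa$ is \term{admissible} if the level $L_\kappa$ of the constructible hierarchy satisfies Kripke--Platek set theory, see \cite{Bar75}. The least admissible ordinal above $\omega$ is $\ck$. An admissible $\kappa$ is \term{recursively Mahlo} if every function $f:\kappa\to\kappa$ that is $\Sigma_1$ over $L_\kappa$ maps some admissible $\lambda<\kappa$ into itself. We denote the least such ordinal by $\rho$. An ordinal $\kappa>0$ is $\Pi^1_1$-\term{reflecting} if every $\Pi^1_1$ sentence with parameters that holds in $(L_\kappa,\in)$ holds in some $(L_\alpha,\in)$ with $\alpha<\kappa$. The least such ordinal is $\pi^1_1$, and $\sigma^1_1$ is defined likewise from $\Sigma^1_1$ sentences. Finally, $\delta^1_2$ is the supremum of the order types of the $\Delta^1_2$ well-orderings of $\N$.

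\medskip\noindent
\textbf{Closure Ordinal Theorem}
\begin{itemize}
\item[(a)] (Spector \cite{Spe61}) If $\Gamma$ is monotonic and $\Pi^1_1$, then $|\Gamma|\le\ck$.
\item[(b)] (Richter \cite{Ric71}) The supremum of $|[\Phi,\Psi]|$ over all $\Pi^0_1$ operators $\Phi,\Psi$ is $\rho$.
\item[(c)] (Richter and Aczel \cite{RA74}) The supremum of $|\Gamma|$ is $\pi^1_1$ over the $\Pi^1_1$ operators and $\sigma^1_1$ over the $\Sigma^1_1$ operators.
\item[(d)] (Grilliot \cite{Gri71}) The supremum over the monotonic $\Sigma^1_1$ operators equals that over all $\Sigma^1_1$ operators.
\end{itemize}

One has $\ck<\rho<\pi^1_1<\sigma^1_1<\delta^1_2$, see \cite{RA74}. The inequality $\pi^1_1<\sigma^1_1$ is due to Aanderaa \cite{Aan74}. We use admissibility only through the following standard instances of $\Sigma_1$ recursion and $\Sigma_1$ collection.

\begin{note}\label{note:adm}
Let $\Gamma$ be arithmetical and $\kappa>\omega$ admissible. The map $\alpha\mapsto\Gamma^\alpha$ on $\kappa$ is $\Sigma_1$ over $L_\kappa$, and every set arithmetical in one of its values belongs to $L_\kappa$. Further, let $W\in L_\kappa$ be a set of numbers and $P$ an arithmetical relation. If for each $k\in W$ some $\alpha<\kappa$ satisfies $P(k,\Gamma^\alpha)$, then such ordinals $\alpha$ can all be found below a single $\beta<\kappa$.
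\end{note}

A \term{tree} is a non-empty set of \term{nodes} $(\xi,\eta)$, closed under initial segments, where $\xi$ is a finite binary sequence and $\eta$ is a sequence of numbers of the same length. A \term{branch} is always infinite. The node $(\xi,\eta)$ \term{affirms} $j$ if $\xi(j)$ is defined and equals $1$. We identify $X\subseteq\N$ with its characteristic function and write $U^X$ for the set of nodes $(\xi,\eta)$ of $U$ such that $\xi$ is an initial segment of $X$.

By Kleene's normal form, for each $\Sigma^1_1$ relation $A$ there is a primitive recursive sequence of trees $U_n$ such that
\begin{equation}\label{eq:nf}
A(n,X)\iff U_n^X\text{ has a branch.}
\end{equation}
We tag the nodes so that the trees $U_n$ are disjoint. If $\Gamma$ is monotonic, then $n\in\Gamma(X)$ iff $n\in\Gamma(Y)$ for some $Y\subseteq X$. So the monotonic $\Sigma^1_1$ operators are exactly those of the form
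\begin{equation}\label{eq:nfmon}
n\in\Gamma(X)\iff U_n\text{ has a branch whose nodes affirm only elements of }X.
\end{equation}

The \term{sum} of a sequence of operators $\Gamma_e$ is the operator on $\N\times\N$ that applies $\Gamma_e$ to the $e$th section. Its closure ordinal is $\sup_e|\Gamma_e|$. Summing over an effective list of all primitive recursive sequences of trees, we get the following.

\begin{note}\label{note:max}
Some $\Pi^1_1$ operator has closure ordinal $\pi^1_1$, and some monotonic $\Sigma^1_1$ operator has closure ordinal $\sigma^1_1$.
\end{note}

\subsection{Strategic games}

A \term{countable game} $H$ has finitely many players, at least two. Player $i$ has a non-empty strategy set $H_i\subseteq\N$ and a \emph{bounded} payoff function $p_i:\prod_jH_j\to\mathbb R$. The game is \term{computable} if the sets $H_i$ are decidable and the functions $p_i$ are rational-valued and computable. A two-player game is \term{symmetric} if $H_1=H_2$ and $p_1(s,t)=p_2(t,s)$ for all $s,t$.

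A \term{restriction} is a sequence $G$ of sets $G_i\subseteq H_i$. Restrictions are ordered componentwise, and $G_{-i}:=\prod_{j\ne i}G_j$. For a countable set $A$, let $\Delta A$ be the set of all functions $m:A\to[0,1]$ with sum $1$. Payoffs are extended to such distributions by taking expectations.

A pure or mixed strategy $m$ of player $i$ \term{strictly dominates} (in short, dominates) $s$ \term{on} $G$ if $p_i(m,t)>p_i(s,t)$ for all $t\in G_{-i}$. A \term{point belief} in $G$ is an element of $G_{-i}$. A \term{probabilistic belief} in $G$ is an element of $\Delta G_{-i}$. Nothing below changes if only product distributions are admitted as beliefs.

We denote by $\mathcal G$ the Polish space of two-player games with $H_1=H_2=\N$ and payoffs in $[-1,1]$, with the product topology. A countable two-player game with infinite strategy sets is viewed as an element of $\mathcal G$ by listing the strategies in increasing order and rescaling the payoffs. We write $\I{P}$ for $1$ if $P$ holds and $0$ otherwise.

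\section{Set up}

As in \cite{Apt07a}, a notion of rationality is a property $\phi(s,G,G')$ of a strategy $s$ of player $i$ and two restrictions. We consider four of them:

\begin{itemize}
\item $\sd(s,G,G')$: no element of $G'_i$ dominates $s$ on $G$,
\item $\msd(s,G,G')$: no element of $\Delta G'_i$ dominates $s$ on $G$,
\item $\br(s,G,G')$: for some point belief $t$ in $G$ we have $p_i(s,t)\ge p_i(s',t)$ for all $s'\in G'_i$,
\item $\mbr(s,G,G')$: the same with a probabilistic belief in place of $t$.
\end{itemize}

The \term{global} version of $\phi$ is $\phi^g(s,G):=\phi(s,G,H)$ and the \term{local} version is $\phi^l(s,G):=\phi(s,G,G)$. From now on $\phi$ ranges over the resulting eight binary properties. Put
\[
T_\phi(G)_i:=\{s\in G_i\mid\phi(s,G)\}.
\]
The iterations $T_\phi^\alpha$ start with $H$ and take intersections at limit ordinals. The least $\alpha$ with $T_\phi^{\alpha+1}=T_\phi^\alpha$ is the \term{closure ordinal} of $T_\phi$, and the corresponding restriction $T_\phi^\infty$ is its \term{outcome}.

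For a subset $X$ of the disjoint union of the sets $H_i$, let $H-X$ be the restriction obtained by deleting $X$. The \term{removal operator}
\[
E_\phi(X):=\{s\mid\phi(s,H-X)\text{ fails}\}
\]
satisfies $T_\phi^\alpha=H-E_\phi^\alpha$. So the closure ordinal of $T_\phi$ is $|E_\phi|$. To describe $E_{\br^l}$ we introduce a class of operators.

\begin{definition}
A \term{guard} of $n\in\N$ is a triple $(n,F,Q)$, where $F,Q\subseteq\N$ and $F$ is finite. It is \term{active} at $X$ if $F\cap X=\emptyset$ and $Q\subseteq X$. A family of guards $(n_k,F_k,Q_k)_{k\in K}$ is computable if $K$ and the relation $q\in Q_k$ are decidable, and $n_k$ and the list $F_k$ can be computed from $k$. An operator $\Gamma$ is \term{guarded} if for some computable family
\[
n\notin\Gamma(X)\iff\text{some guard of $n$ in the family is active at }X.
\]
\end{definition}

Guarded operators are arithmetical and in general not monotonic.

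\begin{lemma}\label{lem:def}
In a computable game the operator $E_\phi$ is
\begin{itemize}
\item monotonic and $\Pi^1_1$ for $\sd^g$, $\br^g$ and $\mbr^g$,
\item arithmetical for $\sd^l$, guarded for $\br^l$, and $\Pi^1_1$ for $\mbr^l$,
\item monotonic and $\Sigma^1_1$ for $\msd^g$, and $\Sigma^1_1$ for $\msd^l$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\br^l$ give $s\in H_i$ one guard for each $t\in H_{-i}$. Its set $F$ consists of the components of $t$, and $Q:=\{s'\in H_i\mid p_i(s',t)>p_i(s,t)\}$. The other claims follow by counting quantifiers, since a distribution is coded by a real and comparisons of expected payoffs are arithmetical in that code.
\end{proof}

We shall prove converses to this lemma in the following strong sense.

\begin{definition}
Let $H$ be a computable symmetric two-player game. Let $\ell$ computably assign to each strategy a finite subset of $\N$, its \term{label}, so that every singleton is a label. Let $H_X$ be the restriction in which both players keep the strategies $s$ with $\ell(s)\cap X=\emptyset$. We say that $H$ \term{represents} $\Gamma$ \term{for} $\phi$ if for all $X\subseteq\N$
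\begin{equation}\label{eq:rep}
T_\phi(H_X)=H_{X\cup\Gamma(X)}.
\end{equation}
\end{definition}

In that case $T_\phi^\alpha=H_{\Gamma^\alpha}$ for all $\alpha$, by transfinite induction. Since $X\mapsto H_X$ is injective, the closure ordinal of $T_\phi$ is exactly $|\Gamma|$.

It is enough to construct the payoffs of one player. A \term{labelled matrix} is a bounded computable rational function $M(r,c)$ on decidable sets of rows and columns, with a computable assignment of a finite label to every row and column. We require that some column has the empty label, and that every singleton and every label of a column is the label of a row. A row or column is \term{present} at $X$ if its label is disjoint from $X$. A row is $\phi$-\term{optimal} at $X$ if it satisfies $\phi$ when all rows, the present rows and the present columns play the roles of $H_i$, $G_i$ and $G_{-i}$.

\begin{lemma}\label{lem:matrix}
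Suppose that for all $X$ and all rows $r$ of a labelled matrix $M$ that are present at $X$,
\[
r\text{ is $\phi$-optimal at }X\iff\ell(r)\cap\Gamma(X)=\emptyset.
\]
Then $\Gamma$ is represented for $\phi$ by a game that depends only on $M$ and whose payoffs are entries of $M$.
\end{lemma}

\begin{proof}
The strategies are the pairs $(r,c)$ with $\ell(c)\subseteq\ell(r)$, and $\ell(r,c):=\ell(r)$. A player who chooses $(r,c)$ against $(r',c')$ receives $M(r,c')$. By the requirements on the labels, the first components of the strategies in $H_X$ are exactly the rows present at $X$, and the second components are exactly the columns present at $X$. These projections also map the distributions over the strategies in $H_X$ onto the distributions over the present rows and columns, respectively. Applying this to $X$ and to $\emptyset$, we see that $\phi((r,c),H_X)$ holds iff $r$ is $\phi$-optimal at $X$. This gives (\ref{eq:rep}).
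\end{proof}

\section{Three theorems}

The first theorem shows that the classes listed in Lemma \ref{lem:def} for $\msd^g$, $\mbr^l$ and $\br^l$ are realized in full.

\begin{theorem}\label{thm:rep}
\leavevmode
\begin{itemize}
\item[(i)] Every monotonic $\Sigma^1_1$ operator is represented, for both $\msd^g$ and $\msd^l$, by a game with payoffs in $\{-1,0,1\}$.
\item[(ii)] Every $\Pi^1_1$ operator is represented for $\mbr^l$.
\item[(iii)] Every guarded operator is represented for $\br^l$.
\end{itemize}
\end{theorem}

\begin{proof}
In each case we verify the assumption of Lemma \ref{lem:matrix}.

\medskip\noindent
(i) Take trees $U_n$ as in (\ref{eq:nfmon}). The matrix will force a dominating mixed strategy to trace a branch. Its rows are $x_n$ with label $\{n\}$, for $n\in\N$, and, with the empty label, all nodes of all the trees and rows $e_k$ for $k\in\N$. The columns are listed below, where $n,j,k\in\N$ and $v$ is a node. All entries not mentioned are $0$.

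\begin{center}
\begin{tabular}{llll}
\hline
column & label & rows with entry $1$ & rows with entry $-1$\\
\hline
$o$ & $\emptyset$ & all nodes and all $e_k$ & none\\
$a_n$ & $\emptyset$ & the nodes of $U_n$ & $x_j$ for $j\ne n$\\
$b_{v,k}$ & $\emptyset$ & $e_k$ and the proper extensions of $v$ & $v$\\
$c_{j,k}$ & $\{j\}$ & $e_k$ & the nodes affirming $j$\\
\hline
\end{tabular}
\end{center}

A row with the empty label earns the largest possible payoff against $o$, so it is never dominated. Fix $X$ and $n\notin X$. Write $V(v)$ for the set of proper extensions of $v$ in its tree and $A_j$ for the set of nodes affirming $j$. A distribution $m$ over all rows dominates $x_n$ on the present columns only if
\begin{align*}
m(U_n)&>0,\\
m(V(v))+m(e_k)&>m(v)&&\text{for all $v$ and $k$,}\\
m(e_k)&>m(A_j)&&\text{for all $j\notin X$ and all $k$.}
\end{align*}
Since $m(e_k)\to0$, these imply $m(V(v))\ge m(v)$ for all $v$, and $m(A_j)=0$ for $j\notin X$. So some node of $U_n$ has positive weight, every node of positive weight has a proper extension of positive weight, and such nodes affirm only elements of $X$. An infinite chain of them determines a branch as in (\ref{eq:nfmon}). Hence $n\in\Gamma(X)$.

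Conversely, let $v_0,v_1,\dots$ be such a branch of $U_n$. Put $m(v_k):=m(e_k):=2^{-k-2}$ for all $k$. Against $o$ and $a_n$ this distribution earns $1$ and $1/2$, while $x_n$ earns $0$. Against $a_j$ with $j\neq n$ it earns $0$, while $x_n$ earns $-1$. Further, $m(V(v))=m(v)$ for every node $v$, both sides being $0$ off the branch, and $m(A_j)=0$ for $j\notin X$. So against $b_{v,k}$ and each present $c_{j,k}$ it earns $m(e_k)>0$, while $x_n$ earns $0$. Thus $m$ dominates $x_n$. As $m$ uses only present rows, the required equivalence holds for both $\msd^g$ and $\msd^l$.

\medskip\noindent
(ii) By (\ref{eq:nf}) take trees such that $n\notin\Gamma(X)$ iff $U_n^X$ has a branch. Delete from $U_n$ the nodes affirming $n$. The equivalence persists for $n\notin X$, which is the only case we need. This time a belief will trace the branch. The surviving columns will verify its zeros and the surviving rows will verify its ones.

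The columns are the nodes of all the trees and one more column $o$. A node $(\xi,\eta)$ of length $j+1$ with $\xi(j)=0$ has label $\{j\}$. All other columns have the empty label. The rows are $x_{n,k}$ with label $\{n\}$, and $a_n$ and $b_v$ with the empty label, where $n,k\in\N$ and $v$ is a node. Put
\begin{align*}
M(x_{n,k},c)&:=\I{c\text{ affirms }n}-2^{-k}\,\I{c\notin U_n},\\
M(a_n,c)&:=\I{c\in U_n}-2\cdot\I{c\text{ is the root of }U_n},\\
M(b_v,c)&:=\I{c=v}-2\cdot\I{c\text{ is a child of }v}.
\end{align*}
The rows with the empty label are best responses to $o$. Fix $X$ and $n\notin X$.

Suppose $x_{n,k}$ is a best response among the present rows to a belief $\mu$ over the present columns. Comparison with $x_{n,k+1}$ gives $\mu(U_n)=1$, so $x_{n,k}$ earns $0$. Comparison with $a_n$ shows that the root of $U_n$ has positive weight. Comparison with $b_v$ shows that each node $v$ of positive weight has a child of positive weight. So for some $Y$ there is a branch of $U_n^Y$ all of whose nodes have positive weight.

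If $j\notin Y$, the node of length $j+1$ on this branch has label $\{j\}$ and is present, so $j\notin X$. If $j\notin X$, all rows $x_{j,k'}$ are present. So the nodes affirming $j$ have total weight at most $2^{-k'}$ for every $k'$, and therefore $j\notin Y$. Hence $Y=X$ and $n\notin\Gamma(X)$.

Conversely, let $v_0,v_1,\dots$ be a branch of $U_n^X$, starting at the root. Its nodes are present. Put $\mu(v_j):=2^{-j-1}$. Against $\mu$ the row $x_{n,k}$ earns $0$, and so does every row with the empty label. No $v_j$ affirms a number outside $X$, so the remaining present rows earn at most $0$. Thus $x_{n,k}$ is $\mbr^l$-optimal at $X$.

\medskip\noindent
(iii) The rows are the pairs $(E,k)$, where $E\subseteq\N$ is finite and $k\in\N$. The label of $(E,k)$ is $E$. A column $c$ is a finite set of indices of guards. Let $N(c)$ be the set of numbers they guard, $Q(c)$ the union of their sets $Q$, and $\ell(c)$ the union of their sets $F$. Put
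\[
M((E,k),c):=\begin{cases}
2-2^{-k}&\text{if $E=\{q\}$ for some $q\in Q(c)$,}\\
0&\text{if the first case fails and $E=N(c)$,}\\
-2^{-k}&\text{otherwise.}
\end{cases}
\]
Let $(E,k)$ and $c$ be present at $X$. We claim that $(E,k)$ is a best response to $c$ among the present rows iff $E=N(c)$ and $Q(c)\subseteq X$.

If it is a best response, then $(E,k+1)$ is no better, so the second case applies. Then no present row falls under the first case, which means that $Q(c)\subseteq X$. Conversely, if $E=N(c)$ and $Q(c)\subseteq X$, then no present row falls under the first case. So $(E,k)$ earns $0$ and no present row earns more.

Now, $c$ is present and $Q(c)\subseteq X$ iff all guards in $c$ are active at $X$. So $(E,k)$ is $\br^l$-optimal at $X$ iff every element of $E$ has an active guard, that is, iff $E\cap\Gamma(X)=\emptyset$.
\end{proof}

To make use of part (iii) we need the closure ordinals of the guarded operators. A guard protects a number during an interval of stages, and the number enters at the first stage not covered by such an interval. The next lemma rests on the fact that no interval begins at an admissible ordinal above $\omega$.

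\begin{lemma}\label{lem:upper}
If $\Gamma$ is guarded, then $|\Gamma|\le\rho$.
\end{lemma}

\begin{proof}
Suppose $n\in\Gamma(\Gamma^\rho)\setminus\Gamma^\rho$. For $\alpha<\rho$ let
\[
W_\alpha:=\{k\in K\mid n_k=n\text{ and }Q_k\subseteq\Gamma^\alpha\}.
\]
No guard of $n$ is active at $\Gamma^\rho$. So for each $k\in W_\alpha$ the set $F_k$ meets $\Gamma^\rho$, and hence meets an earlier stage. By Note \ref{note:adm} there is a least infinite $f(\alpha)<\rho$ such that $F_k$ meets $\Gamma^{f(\alpha)}$ for all $k\in W_\alpha$, and $f$ is $\Sigma_1$ over $L_\rho$. Take an admissible $\lambda<\rho$ closed under $f$. Then $\lambda>\omega$.

Since $n\notin\Gamma^{\lambda+1}$, some guard $(n,F_k,Q_k)$ is active at $\Gamma^\lambda$. The set $Q_k$ is decidable and contained in $\Gamma^\lambda$. By Note \ref{note:adm}, now applied to $\lambda$, we have $Q_k\subseteq\Gamma^\alpha$ for some $\alpha<\lambda$. Then $k\in W_\alpha$, so $F_k$ meets $\Gamma^{f(\alpha)}\subseteq\Gamma^\lambda$. This contradicts the choice of the guard.
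\end{proof}

For the converse we simulate $[\Phi,\Psi]$. A guard cannot test an arbitrary $\Pi^0_1$ condition, since it can require only finitely many numbers to be absent. We get around this by recording which finite approximations of the condition have been true at some stage. The limit argument that justifies this is the familiar one for $\Pi^0_1$ inductions, see \cite{RA74}.

\begin{lemma}\label{lem:lower}
Some guarded operator has closure ordinal $\rho$.
\end{lemma}

\begin{proof}
Let $\Phi,\Psi$ be $\Pi^0_1$ and $\Theta:=[\Phi,\Psi]$. We construct a guarded $\Gamma$ with $|\Gamma|\ge|\Theta|$, effectively from primitive recursive normal forms of $\Phi$ and $\Psi$. The sum of all these operators is then guarded. Its closure ordinal is $\rho$ by Richter's theorem and Lemma \ref{lem:upper}.

Write $n\in\Phi(X)$ as $\forall k\,R_k(n,X)$, where $R_k(n,X)$ is decidable from $n$, $k$ and $X\cap[0,k)$, and $R_{k+1}(n,X)$ implies $R_k(n,X)$. The operator $\Gamma$ acts on pairs $(X,Z)$ with $X\subseteq\N$ and $Z\subseteq\N\times\N$, viewed as subsets of the disjoint union. Let
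\[
B(X):=\{(n,k)\mid R_k(n,X)\},\qquad C(Z):=\{n\mid\{n\}\times\N\subseteq Z\},
\]
and define $\Gamma$ by
\begin{align*}
(n,k)\notin\Gamma(X,Z)&\iff\neg R_k(n,X),\\
n\notin\Gamma(X,Z)&\iff B(X)\not\subseteq Z\ \vee\ \bigl(n\notin C(Z)\wedge(C(Z)\not\subseteq X\vee n\notin\Psi(X))\bigr).
\end{align*}

Consider the conditions of the form `for some pair $(F,Q)$ of a computable family, the argument is disjoint from the finite set $F$ and contains $Q$'. They include all $\Sigma^0_1$ conditions and are effectively closed under $\wedge$ and $\vee$. The condition $C(Z)\not\subseteq X$ is among them, as witnessed by the pairs $(\{j\},\{j\}\times\N)$. All the other conditions on the right-hand sides are $\Sigma^0_1$. So $\Gamma$ is guarded.

One step of the iteration of $\Gamma$ acts as follows. If $B(X)\not\subseteq Z$, it adds $B(X)$ to $Z$. Otherwise, if $C(Z)\not\subseteq X$, it adds $C(Z)$ to $X$. Otherwise it adds $\Psi(X)$ to $X$.

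Put $Z^\alpha:=\bigcup_{\beta<\alpha}B(\Theta^\beta)$. We claim that for $n\notin\Theta^\alpha$
\begin{equation}\label{eq:record}
n\in C(Z^{\alpha+1})\iff n\in\Phi(\Theta^\alpha).
\end{equation}
The implication from right to left is clear. For the other one let $\beta_k\le\alpha$ be the least ordinal with $R_k(n,\Theta^{\beta_k})$. This sequence is non-decreasing. Let $\beta\le\alpha$ be its supremum, so that $\Theta^\beta=\bigcup_k\Theta^{\beta_k}$. Given $k$, choose $k'\ge k$ such that $\Theta^{\beta_{k'}}$ and $\Theta^\beta$ agree below $k$. From $R_{k'}(n,\Theta^{\beta_{k'}})$ we get $R_k(n,\Theta^{\beta_{k'}})$, and hence $R_k(n,\Theta^\beta)$. So $n\in\Phi(\Theta^\beta)\subseteq\Theta^{\beta+1}$. As $n\notin\Theta^\alpha$, this forces $\beta=\alpha$, which proves (\ref{eq:record}).

Starting at $(\Theta^\alpha,Z^\alpha)$, the iteration of $\Gamma$ reaches $(\Theta^\alpha,Z^{\alpha+1})$ in at most one step. By (\ref{eq:record}) the next step leads to $(\Theta^{\alpha+1},Z^{\alpha+1})$. All sequences involved take unions at limits. So there is a strictly increasing $g$ with $\Gamma^{g(\alpha)}=(\Theta^\alpha,Z^\alpha)$ for all $\alpha$. For $\alpha<|\Theta|$ the stage $\Gamma^{g(\alpha)}$ is not final, so $|\Gamma|>g(\alpha)\ge\alpha$. Hence $|\Gamma|\ge|\Theta|$.
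\end{proof}

We can now justify the table from the introduction.

\begin{theorem}\label{thm:ord}
The largest closure ordinal of $T_\phi$ over all computable games is
\begin{itemize}
\item $\ck$ for $\sd^g$, $\sd^l$, $\br^g$ and $\mbr^g$,
\item $\rho$ for $\br^l$,
\item $\pi^1_1$ for $\mbr^l$,
\item $\sigma^1_1$ for $\msd^g$ and $\msd^l$.
\end{itemize}
Each maximum is attained by a symmetric two-player game. In the first and the last case its payoffs can be taken from $\{-1,0,1\}$.
\end{theorem}

\begin{proof}
Except for $\sd^l$, the upper bounds follow from Lemma \ref{lem:def}, the Closure Ordinal Theorem and Lemma \ref{lem:upper}. For $\sd^l$ write $G^\alpha$ for the iterations and let $\kappa:=\ck$. Suppose that $s,s'\in G_i^\kappa$ and $s'$ dominates $s$ on $G^\kappa$. The decidable set $\{t\in H_{-i}\mid p_i(s,t)\ge p_i(s',t)\}$ is then disjoint from $G_{-i}^\kappa$. By Note \ref{note:adm} it is disjoint from $G_{-i}^\alpha$ for some $\alpha<\kappa$. Since $s'\in G_i^\alpha$, we get $s\notin G_i^{\alpha+1}$, a contradiction.

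The ordinals $\rho$, $\pi^1_1$ and $\sigma^1_1$ are attained by Theorem \ref{thm:rep}, applied to the operators of Lemma \ref{lem:lower} and Note \ref{note:max}.

For $\ck$ we use a standard game built from an ordering, compare \cite[Example~2.8]{Zob25}. By \cite{Har68} there is a computable linear order $\prec$ on $\N$ whose largest well-ordered initial segment has type $\ck$. The operator $\Gamma(X):=\{n\mid j\in X\text{ for all }j\prec n\}$ has closure ordinal $\ck$. Take $\N\cup\{*\}$ as the set of rows and of columns, with $\ell(n):=\{n\}$ and $\ell(*):=\emptyset$. Put $M(n,j):=\I{j\prec n}$, $M(n,*):=0$, and $M(*,c):=1$ for all $c$. A row that earns $1$ against some present column is optimal in all eight senses. Any other row is dominated by $*$, and so is optimal in none. Hence Lemma \ref{lem:matrix} applies to $\Gamma$ and every $\phi$.
\end{proof}

So far all eligible strategies were removed in each round. For $\sd^l$ it is customary to allow any of them to be removed, and in infinite games the result may then depend on the choices made \cite{DS02}.

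An \term{elimination sequence} of length $\gamma$ is a sequence $(G^\alpha)_{\alpha\le\gamma}$ of restrictions that starts with $H$, takes intersections at limits, and satisfies
\[
T_{\sd^l}(G^\alpha)\subseteq G^{\alpha+1}\subseteq G^\alpha\qquad\text{for }\alpha<\gamma.
\]
It is \term{complete} if its \term{result} $G^\gamma$ is a fixpoint of $T_{\sd^l}$. Every elimination sequence extends to a complete one. The game is \term{order independent} if all complete sequences have the same result. It is \term{solvable} if some complete sequence, called a \term{solution}, leaves each player with exactly one strategy.

Although $\sd^l$ belongs to the lowest class in Theorem \ref{thm:ord}, a free choice of the order takes it beyond all four ordinals listed there.

\begin{theorem}\label{thm:order}
\leavevmode
\begin{itemize}
\item[(i)] Under continuous reductions, the set of solvable games in $\mathcal G$ is $\boldsymbol{\Sigma}^1_2$-complete and the set of order independent games in $\mathcal G$ is $\boldsymbol{\Pi}^1_2$-complete.
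\item[(ii)] The supremum, over all solvable computable games, of the length of a shortest solution is $\delta^1_2$.
\end{itemize}
\end{theorem}

\begin{proof}
After deleting repetitions an elimination sequence is countable. So it is coded by a well-ordering of a set of numbers together with restrictions indexed by that set. Being a code of a complete sequence is $\Pi^1_1$ in the game. Hence solvability and the failure of order independence are $\Sigma^1_2$. By the Novikov--Kond\^o--Addison basis theorem (see \cite[Section~4E]{Mos09}) every non-empty $\Pi^1_1$ set of reals has a $\Delta^1_2$ member. So a solvable computable game has a solution of length less than $\delta^1_2$.

For the lower bounds we associate with each tree $U$ a two-player game $H(U)$, computable uniformly in $U$. In it the order of elimination first guesses a set $Y$ and then verifies that $U^Y$ has no branch.

\medskip\noindent
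\emph{The game.} Player 1 has two kinds of strategies. The \term{targets} are $y$, $z$, the symbols $b_{k,e}$ for $k\in\N$ and $e\in\{0,1\}$, and the nodes of $U$. In addition, each \term{rule} $r$ contributes a \term{chain} of strategies $D_r:=\{(r,j)\mid j\in\N\}$. A rule has a head $h(r)$, which is a target, and a body, which is a set of strategies of player 1. The rules are:
\begin{itemize}
\item $r_{k,e}$, with head $b_{k,e}$ and body $D_{r_{k,1-e}}$,
\item for each node $v=(\xi,\eta)$ and each $k$ less than its length, a rule with head $v$ and body $\{b_{k,\xi(k)}\}$,
\item for each node $v$, a rule with head $v$ whose body is the set of children of $v$,
\item $\zeta$, with head $z$, whose body consists of the root of $U$.
\end{itemize}
Write $z_j:=(\zeta,j)$ and $\theta_j:=1-2^{-j-1}$. Put $u(y):=u(z):=2$, $u(x):=0$ for the other targets $x$, and $u(r,j):=u(h(r))+\theta_j$.

Player 2 has a strategy $o$ with $p_1(s,o):=u(s)$ and $p_2(s,o):=1$. Each of his other strategies $c$ comes with a set $W(c)$, and $p_2(s,c):=\I{s\in W(c)}$. We have $p_1(s,c):=u(s)$ with the exceptions shown below.

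\begin{center}
\begin{tabular}{lll}
\hline
$c$ & $W(c)$ & exceptional payoffs of player 1\\
\hline
$c_r$, $r$ a rule & the body of $r$ & $\theta_j-1$ for $(r,j)$\\
$d_x$, $x$ a target & $D_\zeta$ & $3$ for $x$, and $3+\theta_j$ for $(r,j)$ with $h(r)=x$\\
$f_j$, $j\ge1$ & $\{z_{j-1}\}$ & $4$ for $z_j$\\
\hline
\end{tabular}
\end{center}

Consider any elimination sequence. Call a stage \term{early} if some element of $D_\zeta$ is still present. By induction, $o$ and $y$ are never removed, and a strategy $c\ne o$ of player 2 is dominated iff all of $W(c)$ has been removed. Indeed, the claims about player 2 hold as long as $y$ and $o$ are present. At an early stage all $d_x$ are present, and $y$ is a best response to $d_y$. At any other stage no present strategy earns more than $2$ against $o$. This also shows that $z$ can be removed only at an early stage.

We record two further facts.
\begin{itemize}
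\item[(A)] $(r,j+1)$ dominates $(r,j)$, unless $r=\zeta$, $j\ge1$ and $f_j$ is present. In that case $z_j$ is undominated.
\item[(B)] At an early stage, a target $x$ is dominated by a present strategy iff for some rule $r$ with head $x$ the strategy $c_r$ is absent and some element of $D_r$ is present.
\end{itemize}
Fact (A) is read off from the payoffs. For (B), only the strategies $(r,j)$ with $h(r)=x$ earn more than $x$ against $d_x$. Each of them earns less than $x$ against $c_r$ and more than $x$ against every other strategy of player 2.

\medskip\noindent
\emph{Claim 1. The result of every complete sequence is $(\{y\},\{o\})$ or $(\{y,z\},\{o\})$, and the latter result occurs.}

By (A), $z_j$ with $j\geq1$ is removed only after $f_j$, and so only after $z_{j-1}$. Hence the removed elements of $D_\zeta$ form an initial segment. Suppose $z_j$ is the first element of $D_\zeta$ left in the result. Then $z_{j+1}$ is left as well. If $f_j$ exists and is left, it is dominated. Otherwise $z_j$ is dominated. Both cases contradict completeness.

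So the result contains no element of $D_\zeta$, and hence no $d_x$ and no $f_j$. Against $o$ and each $c_r$ the strategy $y$ earns $2$, while all strategies outside $D_\zeta\cup\{y,z\}$ earn less than $1$. So these strategies are not in the result. No body contains $y$ or $z$, so no $c_r$ is in the result either.

To obtain the second result, remove $z_0,f_1,z_1,f_2,\dots$ one at a time and then complete the sequence in any way.

\medskip\noindent
\emph{Claim 2. Some elimination sequence removes $z$ iff $U^Y$ has no branch for some $Y$. If $z\in G_1^\alpha\setminus G_1^{\alpha+1}$, then some such $U^Y$ has rank at most $\alpha$.}

Suppose $z\in G_1^\alpha\setminus G_1^{\alpha+1}$. Then all stages up to and including $\alpha$ are early. By (B), if $b_{k,e}$ is removed at such a stage, then at that stage $D_{r_{k,1-e}}$ has disappeared and $D_{r_{k,e}}$ has not. This cannot happen for both values of $e$. So there is $Y$ with $b_{k,Y(k)}\in G_1^\alpha$ for all $k$.

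By (B) again, the root is absent from $G_1^\alpha$, and a node of $U^Y$ that is absent from $G_1^\alpha$ was removed strictly later than all its children. So all nodes of $U^Y$ were removed before stage $\alpha$, and the stage of removal decreases strictly from a node to its children. Thus $U^Y$ has no branch and its rank is at most $\alpha$.

Conversely, suppose $U^Y$ has no branch. In the first round remove the chains of all the rules $r_{k,Y(k)}$, which (A) permits. From then on keep all other chains, and remove in each round all dominated targets and all dominated strategies $c_r$. All stages are early, so (B) applies. All $b_{k,1-Y(k)}$ get removed, and then all nodes outside $U^Y$. By induction on the rank, all nodes of $U^Y$ get removed too. Finally $z$ is removed.

\medskip\noindent
\emph{Conclusion.} By the two claims the following are equivalent: $H(U)$ is solvable, $H(U)$ is not order independent, and $U^Y$ has no branch for some $Y$. For every $\boldsymbol{\Sigma}^1_2$ set $A\subseteq\N^\N$ the normal form provides a continuous map $a\mapsto U(a)$ such that $a\in A$ iff $U(a)^Y$ has no branch for some $Y$. The map $U\mapsto H(U)$ into $\mathcal G$ is continuous. This proves (i).

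For (ii) let $w$ be a $\Delta^1_2$ well-ordering of $\N$ of type $\beta$. The singleton $\{w\}$ is $\Sigma^1_2$. So there is a computable tree $V$ such that $V^Y$ has no branch for some $Y$, and the even bits of every such $Y$ code $w$. Let $V'$ be the tree of all $(\xi,\eta)$ such that the even bits of $\xi$ do not refute that $\eta$ is descending in the relation they code. If the even bits of $Y$ code $w$, then $(V')^Y$ has no branch. It also contains all finite $w$-descending sequences, so its rank is at least $\beta$.

Join $V$ and $V'$ below a new root, using the first entry of $\eta$ to choose between them. This gives a computable tree $U$ such that each $U^Y$ consists of a root followed by copies of $V^Y$ and $(V')^Y$. By Claims 1 and 2, $H(U)$ is solvable and all its solutions have length at least $\beta$.
\end{proof}

The chain $D_\zeta$, which can be removed in only one order, is in the spirit of \cite[Example~2]{Cre26}. Part (i) limits the form that a criterion for order independence can take. For instance, a condition of the form `every restriction has a given Borel property' is co-analytic, so it cannot be both necessary and sufficient.

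\section{\dots\ and what follows from them}

We begin with dominance by mixed strategies. For finite games Pearce's lemma identifies the iterations of $T_{\msd^l}$ with those of $T_{\mbr^l}$, and this is how \cite[Theorem~4]{Apt07a} relates the former to common knowledge of rationality. In countable games one process can stop at once while the other takes as long as is possible.

\begin{corollary}
There is a computable symmetric two-player game with payoffs in $\{-1,0,1\}$ in which $T_{\mbr^g}$ and $T_{\mbr^l}$ have closure ordinal $1$, while $T_{\msd^g}$ and $T_{\msd^l}$ have closure ordinal $\sigma^1_1$.
\end{corollary}

\begin{proof}
Take the game of Theorem \ref{thm:rep}(i) for an operator with closure ordinal $\sigma^1_1$. Each row $e_k$ earns at least as much as $x_n$ in every column, and in each column other than $a_n$ some $e_k$ earns more. So $x_n$ could be a best response only to the belief concentrated on $a_n$. But there the root of $U_n$ earns more. Hence all $x_n$ are removed in the first round. The other rows are best responses to $o$ and are never removed.
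\end{proof}

Next, we determine which axioms are needed to know that elimination by mixed dominance comes to an end. We work in second order arithmetic, see \cite{Sim09}, and allow set parameters in all definitions. There one says that $\Gamma$ \term{closes} if its sequence of stages exists. This means that there is a pre-well-ordering $\preceq$ of some $D\subseteq\N$ such that $\Gamma(D)\subseteq D$ and for all $n\in D$
\[
\{j\mid j\preceq n\}=\{j\mid j\prec n\}\cup\Gamma(\{j\mid j\prec n\}).
\]
Accordingly, $T_\phi$ \term{reaches an outcome} if $E_\phi$ closes. By $\Sigma^0_2$ \term{determinacy} we mean that every Gale--Stewart game on $\N$ with a $\Sigma^0_2$ winning set is determined. Tanaka \cite{Tan91} proved that over $\mathsf{ATR}_0$ this is equivalent to the statement that every monotonic $\Sigma^1_1$ operator closes. By MedSalem and Tanaka \cite{MT08} the word `monotonic' can be dropped.

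\begin{theorem}\label{thm:det}
Let $\phi$ be $\msd^g$ or $\msd^l$. Over $\mathsf{ATR}_0$ the following are equivalent:
\begin{itemize}
\item[(i)] $\Sigma^0_2$ determinacy,
\item[(ii)] $T_\phi$ reaches an outcome in every countable game,
\item[(iii)] $T_\phi$ reaches an outcome in every countable symmetric two-player game with payoffs in $\{-1,0,1\}$.
\end{itemize}
\end{theorem}

\begin{proof}
The operator $E_\phi$ is $\Sigma^1_1$ with the game as a parameter. So (i) implies (ii), which clearly implies (iii).

Assume (iii) and let $\Gamma$ be monotonic and $\Sigma^1_1$. Arithmetical comprehension yields the normal form (\ref{eq:nfmon}) and the game $H$ of Theorem \ref{thm:rep}(i). The passages from a dominating distribution to a branch and back are arithmetical too. So it is provable that a strategy of $H_X$ fails $\phi$ in $H_X$ iff its label is $\{n\}$ for some $n\in\Gamma(X)$.

Let $\preceq$, with field $D$, witness that $E_\phi$ closes. Call a set of strategies \emph{saturated} if for some $X$ it consists of all strategies, of both players, whose label meets $X$. This condition is arithmetical, because $X$ can be read off from the set. It is preserved under unions. By the previous paragraph, if $\{s'\mid s'\prec s\}$ is the saturated set given by $X$, then $\{s'\mid s'\preceq s\}$ is the saturated set given by $X\cup\Gamma(X)$. By arithmetical induction along $\preceq$, all these initial segments are saturated, and so is $D$.

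Let $s_n$ be the first strategy of player 1 with label $\{n\}$. Then the relation $s_j\preceq s_n$ on $\{n\mid s_n\in D\}$ witnesses that $\Gamma$ closes. Tanaka's theorem now gives (i).
\end{proof}

In particular, (iii) is not provable in $\Pi^1_1$-$\mathsf{CA}_0$, the strongest of the five standard systems of \cite{Sim09}.

The same representation identifies the sets of eliminated strategies. A set $A\subseteq\N$ is called \term{game}-$\Sigma^0_2$ if for some parameter-free $\Sigma^0_2$ set $P\subseteq\N\times\N^\N$ we have $n\in A$ iff the first player has a winning strategy in the Gale--Stewart game with winning set $P_n$. By a theorem of Solovay (see \cite[Section~7C]{Mos09}) these are exactly the sets many-one reducible to the least fixpoint of a monotonic $\Sigma^1_1$ operator. Together with Lemma \ref{lem:def} and Theorem \ref{thm:rep}(i) this yields the following.

\begin{corollary}
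A set of numbers is many-one reducible to the set of strategies eliminated by the iterations of $T_{\msd^g}$ in some computable game iff it is game-$\Sigma^0_2$.
\end{corollary}

Finally, we return to the epistemic question. By \cite[Theorem~2]{Apt07a}, common knowledge of a local property excludes no strategy. One could still hope to characterize a local procedure by common knowledge of some \emph{other} notion of rationality.

Call a pair $\psi=(\psi_1,\psi_2)$ an \term{analytic notion of rationality} if each $\psi_i$ is an analytic set of triples $(H,s,G)$, where $H\in\mathcal G$, $s\in\N$ and $G$ is a restriction. Monotonicity is not assumed. This covers every notion of the form `$s$ passes a Borel test for some belief or preference drawn from a Polish space'.

As in \cite{Apt07a,AZ10}, a \term{model} for $H$ consists of a set $\Omega$ of states and, for each player $i$, a function $s_i:\Omega\to H_i$ and a partition of $\Omega$ into cells $P_i(\omega)$. For $E\subseteq\Omega$ let $G_E$ be the restriction formed by the strategies chosen in the states of $E$. Player $i$ is rational in $\omega$ if $(H,s_i(\omega),G_{P_i(\omega)})\in\psi_i$. Rationality is common knowledge in $\omega$ if $\omega$ lies in a set $F$ that is a union of cells of each partition and throughout which both players are rational. Let $G_{CK(\psi)}$ consist of the strategies chosen in such states, over all models.

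\begin{theorem}\label{thm:epist}
Let $\phi$ be $\br^l$, $\mbr^l$, $\msd^g$ or $\msd^l$, and let $\psi$ be an analytic notion of rationality. Then $G_{CK(\psi)}\ne T_\phi^\infty$ for some $H\in\mathcal G$.
\end{theorem}

\begin{proof}
Choose a real $a$ such that $\psi$ is $\Sigma^1_1(a)$, and let $H$ be computable in $a$. We first show that $G_{CK(\psi)}$ is $\Sigma^1_1(a)$. Take $\omega\in F$ as above. For each $\omega'\in F$, each $i$ and each strategy occurring in $G_{P_i(\omega')}$, select a state of $P_i(\omega')$ in which that strategy is chosen. Closing $\{\omega\}$ under these selections gives a countable subset of $F$. Restricting the model to this subset does not change $G_{P_i(\omega')}$ for any of its states $\omega'$. So a strategy is in $G_{CK(\psi)}$ iff it is chosen in a countable model in all of whose states both players are rational. This condition is $\Sigma^1_1(a)$.

Now take trees $U_n$, uniformly computable in $a$, such that the set $A$ of those $n$ for which $U_n$ has a branch is not $\Pi^1_1(a)$. Theorem \ref{thm:rep} holds relative to $a$, with the same proof. So it suffices to find an operator of the appropriate class whose final stage contains $n$ iff $n\in A$. In the representing game the complement of $A$ then reduces to $T_\phi^\infty$, so this outcome is not $\Sigma^1_1(a)$.

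For $\msd^g$ and $\msd^l$ take the constant operator with value $A$. For $\br^l$ and $\mbr^l$ take the operator on nodes and numbers with the following guards:
\begin{itemize}
\item $(v,\{v'\},\emptyset)$ for each node $v$ and each child $v'$ of $v$,
\item $(n,\{v\},\{v'\mid v'\text{ is a child of }v\})$ for each number $n$ and each node $v$ of any of the trees,
\item $(n,\emptyset,\{\text{the root of }U_n\})$ for each number $n$.
\end{itemize}
Relative to $a$ this operator is guarded, and hence $\Pi^1_1$. A node enters once all its children have entered. So the nodes that eventually enter are those that lie on no branch. While nodes keep entering, the guards of the second kind keep all numbers out. Afterwards $n$ enters iff the root of $U_n$ has not entered, that is, iff $n\in A$.
\end{proof}

For $\mbr^l$, $\msd^g$ and $\msd^l$ the non-analyticity used here is the one reported in \cite{Zob25}. Theorem \ref{thm:epist} is consistent with the characterization of $T_{\msd^g}^\infty$ that follows from \cite[Theorem~1]{Apt07a}, because the monotonic property $\msd^g$ is co-analytic and not analytic. The case of $\br^l$ is of a different nature. There each single round is a Borel operation, and the obstacle is created entirely by iterating a non-monotonic operator.

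\end{document}
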